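\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\pr{\textnormal{pr}}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\Pn{\mathbb{P}_n}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\begin{document}
\title{\bf Identifying optimal pseudo-strata via a sign comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An advertiser would like to know whether a user buys because of an ad, in spite of it, or regardless of it, but these response types are never observed. Luo, Wu and Geng replace them by pseudo-strata that maximize an expected reward. Their main theorem identifies the stratum-specific revenues and the optimal pseudo-strata from a known odds ratio and an additive outcome model. In this article, we give a short, self-contained proof that solves neither a quadratic equation nor a linear system. It compares two populations with the same observed distribution, using the fact that the difference of two $2\times2$ tables with a common odds ratio cannot alternate in sign. The same fact gives a Lipschitz bound that is free of the odds ratio, and with it a short proof of their convergence rate. We also show by example that the linear independence condition of the theorem must be read conditionally on covariates, as it is in the original proof.
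\end{abstract}

\section{Introduction}

\subsection{Background and Main Contributions}

A user's purchase decisions with and without an ad place that user in one of four principal strata \citep{FR02}: never, persuadable, discouraged and always buyers. Only one of the two decisions is seen. \citet{LWG25}, hereafter LWG, therefore label users from their covariates and score each label by the revenue of the treatment it prescribes. Their Theorem~1 gives the form of the best labeling, their Theorem~2 shows that the observed data determine it, and their Theorem~3 gives a rate for estimating the rewards.

We regard Theorem~2 as the main result, since it is where the latency of the strata is overcome. We prove all three theorems and keep their numbering. There are three contributions:
\begin{itemize}
\item[(i)] \emph{Identification.} The original proof quotes a root of a quadratic equation for the strata probabilities, treating odds ratio one separately. It then forms mixture weights and inverts a matrix built from $2p+2$ covariate values. We replace these steps by one comparison of signs and one subtraction (Section~\ref{sec:proof2}). No outside result is quoted, and empty cells and odds ratios $0$ and $\infty$ are included.

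\item[(ii)] \emph{Convergence rate.} The same comparison shows that each strata probability is estimated with error at most the sum of the errors in the two purchase probabilities. This bound and Markov's inequality replace the four auxiliary lemmas behind Theorem~3, and no square root is differentiated.

\item[(iii)] \emph{The hypotheses.} Two conditions are printed in LWG in a form different from the one their proofs use. We adopt the form used in the proofs, and show in Remarks~\ref{rem:cond} and~\ref{rem:margin} that the difference matters.
\end{itemize}

\subsection{Related Work}

The only earlier proofs of Theorems~\ref{thm:id} and~\ref{thm:rate} known to us are those of LWG. Theorem~\ref{thm:bayes} is the Bayes rule for a finite reward matrix. Its one-line proof by conditioning is textbook material \citep[Section~4.4]{Berger85}, and we claim no improvement on that argument.

It is classical that the margins and the odds ratio determine a $2\times2$ table. \citet{Plackett65} studied the resulting quadratic equation, and LWG take its solution from \citet{LLH91}. See \citet{Geenens19} for a general account, and \citet[Lemma~S2]{Ohnishi26} for a statement on principal strata that includes the extreme odds ratios. Our sign comparison is a form of the familiar fact that, for fixed margins, the odds ratio increases with the free cell; we use it also when the margins differ. The resulting Lipschitz bound can alternatively be derived by verifying that Plackett's solution is a copula \citep[Theorem~2.2.4 and Section~3.3.1]{Nelsen06}. We have not seen the direct proof of that bound elsewhere.

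Separating a mixture of strata through linear independence in an auxiliary covariate is an established idea; see \citet{Ding11}, \citet{WZR17}, \citet{JD21} and \citet{LLMH22}. Our subtraction is that idea, stated as a uniqueness argument. For the rate, we follow \citet{AT07}, \citet{KBG20} and LWG in observing that a plug-in decision can be wrong only near the decision boundary.

\section{Notation and Setup}

We observe $n$ independent copies of $(X,Z,S,Y)$, consisting of a covariate vector, a binary treatment, a purchase indicator and a revenue. The potential outcomes $S_z$ and $Y_z$ satisfy $S=S_Z$ and $Y=Y_Z$. Treatment $z$ has a known cost $c_z(X)$, and revenues and costs are integrable. The principal stratum is $G=S_0S_1\in\{00,01,10,11\}$. We use $g$ for a true stratum and $k$ for an assigned label, and write
\[
\pi_g(X)=\pr(G=g\mid X),\quad \cL_{z,g}(X)=\E(Y_z\mid G=g,X),\quad e_z(X)=\pr(S=1\mid Z=z,X).
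\]
Put $g_0=10$ and $g_1=01$, so that $S_z=1$ exactly when $G\in\{11,g_z\}$. There is no revenue without a purchase, so $\cL_{z,g}=0$ for $g\notin\{11,g_z\}$. Sums over $g$ omit any stratum of probability zero, and we often drop the argument $X$.

A \emph{table} is a probability vector $P=(P_{00},P_{01},P_{10},P_{11})$. Its \emph{margins} are $P_{11}+P_{g_z}$ for $z=0,1$. It has \emph{odds ratio} $\theta\in[0,\infty]$ if
\begin{equation}\label{eq:odds}
P_{00}P_{11}=\theta\,P_{01}P_{10},
\end{equation}
which for $\theta=\infty$ means $P_{01}P_{10}=0$.

\section{Statistical Framework for Pseudo-Strata Learning}

For each stratum, define the net profit, the gain from treatment and the recommended treatment by
\[
u_{z,g}=\cL_{z,g}-c_z,\qquad \tau_g=u_{1,g}-u_{0,g},\qquad \rho_g=\I(\tau_g\ge0).
\]
A member of stratum $g$ who is labeled $k$ receives treatment $\rho_k(X)$. The \emph{misclassification reward} of LWG is the resulting mean profit,
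\begin{equation}\label{eq:reward}
\cR(k\mid g)=\E(u_{\rho_k,g}\mid G=g)=\E(\pi_g\,u_{\rho_k,g})/\E(\pi_g).
\end{equation}
A \emph{pseudo-stratum} $\tilde G$ is a label that is a measurable function of $X$. Its average reward is
\begin{equation}\label{eq:value}
V(\tilde G)=\sum_g\pr(G=g)\sum_k\pr(\tilde G=k\mid G=g)\,\cR(k\mid g).
\end{equation}

\begin{theorem}\label{thm:bayes}
Let $h_k(X)=\sum_g\cR(k\mid g)\pi_g(X)$. A pseudo-stratum $G^*$ maximizes $V$ if and only if, almost surely,
\begin{equation}\label{eq:bayes}
G^*\in\arg\max_k h_k(X).
\end{equation}
\end{theorem}

Up to ties, label $k$ is thus assigned on the region $D_k^*=\{x:h_k(x)\ge h_j(x)\text{ for all }j\}$. We break ties by a fixed ordering of the labels.

\section{Identification Results}

The assumptions are those of LWG. We make explicit the overlap that is needed to define $e_z(X)$.

\begin{assumption}[Ignorability]\label{as:ign}
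The treatment $Z$ is independent of $(S_0,S_1,Y_0,Y_1)$ given $X$, and $0<\pr(Z=1\mid X)<1$ almost surely.
\end{assumption}

\begin{assumption}\label{as:odds}
The table $\pi(X)$ has a known odds ratio $\theta(X)\in[0,\infty]$.
\end{assumption}

\begin{assumption}[Additive model]\label{as:add}
Write $X=(A,C)$. For a known $\mathbb{R}^p$-valued function $q$, unknown vectors $\mu_{z,g}$ and unrestricted functions $\cL^*_{z,g}$,
\[
\cL_{z,g}(X)=\mu_{z,g}^\T q(A)+\cL^*_{z,g}(C),\qquad z\in\{0,1\},\ g\in\{11,g_z\}.
\]
\end{assumption}

This formula also defines $\cL_{z,g}$ where $\pi_g$ vanishes. A quantity is \emph{identifiable} if it agrees almost surely in any two populations that satisfy the hypotheses and have the same law of $(X,Z,S,Y)$.

\begin{theorem}\label{thm:id}
Let Assumptions~\ref{as:ign}--\ref{as:add} hold. Suppose that, for $z=0,1$ and almost every $c$, the only $b_1,b_2\in\mathbb{R}$ and $b_3,b_4\in\mathbb{R}^p$ with
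\begin{equation}\label{eq:lin}
\{b_1+b_3^\T q(A)\}\,\pi_{11}(X)+\{b_2+b_4^\T q(A)\}\,\pi_{g_z}(X)=0
\end{equation}
almost surely given $C=c$ are zero. Then (a) the functions $\cL_{0,11}$, $\cL_{1,11}$, $\cL_{1,01}$ and $\cL_{0,10}$ are identifiable, and (b) so is the rule~\eqref{eq:bayes}.
\end{theorem}

\begin{remark}\label{rem:cond}
The statement in LWG does not say whether $C$ is held fixed in~\eqref{eq:lin}. Their proof fixes $C=c$ and uses linear independence as $A$ alone varies, which is the condition above. This is the only tenable reading: if linear independence is required only as $A$ and $C$ vary together, then both (a) and (b) are false. Section~\ref{sec:example} gives a counterexample.
\end{remark}

\section{Estimation and Inference}

\subsection{Estimation Procedure}

The estimator of LWG can be described in three steps.
\begin{itemize}
\item[\it Step 1.] Obtain a table $\hat\pi(x)$ with odds ratio $\theta(x)$, and call its margins $\hat e_0(x)$ and $\hat e_1(x)$.
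\item[\it Step 2.] Obtain estimates $\hat\cL_{z,g}$, and substitute them to get $\hat u_{z,g}$, $\hat\tau_g$ and $\hat\rho_g$.
\item[\it Step 3.] With $\Pn$ the sample mean, set $\hat\cR(k\mid g)=\Pn(\hat\pi_g\hat u_{\hat\rho_k,g})/\Pn(\hat\pi_g)$. Let $\hat G^*(x)$ maximize $\hat h_k(x)=\sum_g\hat\cR(k\mid g)\hat\pi_g(x)$ over $k$.
\end{itemize}
Step~1 covers both of their methods. One fits a multinomial model with the prescribed odds ratio. The other estimates the margins, truncated to $[0,1]$ if necessary, and solves~\eqref{eq:odds}. A solution exists by continuity, because the tables with given margins form a segment with $P_{00}P_{11}=0$ at one end and $P_{01}P_{10}=0$ at the other. All steps may use the same sample.

\subsection{Inference}

Let $\|\cdot\|_\infty$ be the supremum over the covariate space.

\begin{assumption}\label{as:rate}
For all $z$, $g$ and $k$:
\begin{itemize}
\item[(i)] $\|\cL_{z,g}\|_\infty\le M$ for a constant $M$, and $\E\{c_z(X)^2\}<\infty$;
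\item[(ii)] $\|\hat e_z-e_z\|_\infty=O_p(n^{-\gamma_z})$ and $\|\hat\cL_{z,g}-\cL_{z,g}\|_\infty=O_p(n^{-\gamma_{z,g}})$, with positive exponents;
\item[(iii)] either $\tau_k(X)$ has a bounded density, or $\tau_k$ is known and $\hat\tau_k=\tau_k$.
\end{itemize}
\end{assumption}

The second alternative in (iii) accommodates never buyers, for whom $\tau_{00}=c_0-c_1$. The original proof uses bounded costs and bounded estimates $\hat\cL_{z,g}$, and we need neither.

\begin{theorem}\label{thm:rate}
Let $\gamma$ be the smallest of $1/2$ and the exponents in Assumption~\ref{as:rate}(ii). Under Assumptions~\ref{as:ign}, \ref{as:odds} and~\ref{as:rate}, for every $k$ and every $g$ with $\pr(G=g)>0$,
\[
\hat\cR(k\mid g)-\cR(k\mid g)=O_p(n^{-\gamma}).
\]
\end{theorem}

\begin{remark}\label{rem:margin}
LWG state the density condition for $\cL_{1,k}-\cL_{0,k}$, which has no density when $k=00$. Their proof applies it to $\tau_k$, as we do. The costs cannot be left out even for $k\ne00$. To see this, take $c_0=0$ and $c_1=\cL_{1,01}\ge1$, let $\hat\cL_{1,01}=\cL_{1,01}-1/n$, and let the other nuisance estimates be exact. Then $\rho_{01}=1$ and $\hat\rho_{01}=0$, so $\cR(01\mid00)\le-1$ while $\hat\cR(01\mid00)=0$, whatever the density of $\cL_{1,01}(X)$.
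\end{remark}

\begin{proposition}\label{prop:sel}
Under the conditions of Theorem~\ref{thm:rate}, if all four strata have positive probability, then $\pr\{\hat G^*(x)\in\arg\max_kh_k(x)\}\to1$ for every $x$.
\end{proposition}

In their estimated rule and their Proposition~1, LWG interchange the two arguments of $\cR$. We follow the order in Theorem~\ref{thm:bayes}; the proof is the same for either order.

\section{Discussion}

Identification and the convergence rate use the odds ratio only through a restriction on signs, so the explicit formula for the strata probabilities is needed for neither. The substantive requirement is that the mixture of buyers vary with $A$ at each level of $C$. Variation across levels of $C$ cannot replace it, because the unrestricted functions $\cL^*_{z,g}$ absorb that variation.

\section*{Supplementary Material}
The proofs and the counterexample follow the references.

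\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{The proof of Theorem~\ref{thm:bayes}}

\begin{proof}
The sum~\eqref{eq:value} is an expectation over $(\tilde G,G)$. Since $\tilde G$ is a function of $X$, conditioning on $X$ gives
\[
V(\tilde G)=\E\{\cR(\tilde G\mid G)\}=\E\{h_{\tilde G}(X)\}\le\E\{\max_kh_k(X)\},
\]
with equality exactly when $\tilde G$ attains the maximum almost surely.
\end{proof}

\section{The proof of Theorem~\ref{thm:id}}\label{sec:proof2}

\begin{lemma}\label{lem:sign}
If two tables have the same odds ratio, their difference cannot be strictly positive on one of the diagonals $\{00,11\}$, $\{01,10\}$ and strictly negative on the other.
\end{lemma}

\begin{proof}
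Otherwise, in passing from one table to the other, one of the products $P_{00}P_{11}$ and $P_{01}P_{10}$ strictly increases and the other strictly decreases. Then~\eqref{eq:odds} cannot hold for both tables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Since $S_z=\I(G\in\{11,g_z\})$, Assumption~\ref{as:ign} gives
\begin{align}
\E(S\mid Z=z,X)&=\pi_{11}+\pi_{g_z},\label{eq:m1}\\
\E(SY\mid Z=z,X)&=\pi_{11}\cL_{z,11}+\pi_{g_z}\cL_{z,g_z}.\label{eq:m2}
\end{align}
Take two populations with the same observed law, and write $\Delta$ for the difference of a quantity between them. The left-hand sides above are the same in both, almost surely.

By~\eqref{eq:m1} and $\sum_g\pi_g=1$,
\[
\Delta\pi_{11}=-\Delta\pi_{01}=-\Delta\pi_{10}=\Delta\pi_{00}.
\]
Lemma~\ref{lem:sign} and Assumption~\ref{as:odds} force this common value to be zero. The populations therefore share $\pi$. Subtracting their versions of~\eqref{eq:m2} and using Assumption~\ref{as:add}, we obtain
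\[
\{\Delta\cL^*_{z,11}(C)+\Delta\mu_{z,11}^\T q(A)\}\,\pi_{11}
+\{\Delta\cL^*_{z,g_z}(C)+\Delta\mu_{z,g_z}^\T q(A)\}\,\pi_{g_z}=0
\]
almost surely, and hence almost surely given $C=c$ for almost every $c$. For such $c$ this is a relation of the form~\eqref{eq:lin}, so all four coefficients vanish. This proves (a).

The two populations now share $\pi$, every $\cL_{z,g}$, the costs and the law of $X$. By~\eqref{eq:reward} they share $\cR$, hence every $h_k$ and the rule~\eqref{eq:bayes}. This proves (b).
\end{proof}

\section{Estimation performance}

\subsection{Preliminaries}

\begin{lemma}\label{lem:lip}
If two tables have the same odds ratio, and their margins differ in absolute value by $\delta_0$ and $\delta_1$, then every cell differs by at most $\delta_0+\delta_1$.
\end{lemma}

\begin{proof}
Let $d$ be the difference of the tables. The sum of $d$ over two cells $s_0s_1$ with the same coordinate $s_z$ is $\pm\delta_z$. By Lemma~\ref{lem:sign}, the signs of $d$ do not strictly alternate around the cycle $00,01,11,10$. So some two cells $g,g'$ that share a coordinate, say $s_z$, have $d_gd_{g'}\ge0$, and then $|d_g|+|d_{g'}|=\delta_z$. Each remaining cell shares the coordinate $s_{1-z}$ with $g$ or $g'$, so $|d|\le\delta_z+\delta_{1-z}$ there.
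\end{proof}

\subsection{The proof of Theorem~\ref{thm:rate}}

\begin{proof}
Let $\epsilon_n=O_p(n^{-\gamma})$ be the largest of the errors in Assumption~\ref{as:rate}(ii). By~\eqref{eq:m1} and Lemma~\ref{lem:lip}, $\|\hat\pi_g-\pi_g\|_\infty\le2\epsilon_n$. Put $F=\pi_gu_{\rho_k,g}$ and $\hat F=\hat\pi_g\hat u_{\hat\rho_k,g}$, so that
\[
\hat F-F=\hat\pi_g(\hat u_{\hat\rho_k,g}-u_{\hat\rho_k,g})+(\hat\pi_g-\pi_g)u_{\hat\rho_k,g}+\pi_g(\hat\rho_k-\rho_k)\tau_g.
\]
Fix $t\in(0,1]$ and suppose $\epsilon_n\le t$. Wherever $\hat\rho_k\ne\rho_k$, we have $|\tau_k|\le|\hat\tau_k-\tau_k|\le2t$. There also $|\tau_g|\le4M+2$, because the costs cancel in $\tau_g-\tau_k$. Consequently
\[
|\hat F-F|\le H_t:=t+2t(|u_{0,g}|+|u_{1,g}|)+(4M+2)\,\I(|\tau_k|\le2t),
\]
where the last term is omitted if $\hat\tau_k=\tau_k$ by construction. The function $H_t$ does not depend on the sample. By Assumption~\ref{as:rate}(i) and (iii), $\E(H_t)\le Kt$ for a constant $K$ free of $t$.

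Take $t=\lambda n^{-\gamma}$ with $\lambda>0$ fixed. For large $n$, Markov's inequality applied to $\Pn H_t$ gives
\[
\pr\big(\Pn|\hat F-F|>\lambda^2n^{-\gamma}\big)\le\pr(\epsilon_n>\lambda n^{-\gamma})+K/\lambda.
\]
Taking the upper limit in $n$ and then letting $\lambda\to\infty$ shows that $\Pn|\hat F-F|=O_p(n^{-\gamma})$. Since $F$ and $\pi_g$ have finite variance and $\gamma\le1/2$,
\[
\Pn\hat F=\E(F)+O_p(n^{-\gamma}),\qquad \Pn\hat\pi_g=\E(\pi_g)+O_p(n^{-\gamma}).
\]
As $\E(\pi_g)>0$, the result follows on taking the ratio.
\end{proof}

\section{The proof of Proposition~\ref{prop:sel}}

\begin{proof}
Theorem~\ref{thm:rate} and Lemma~\ref{lem:lip} give $r_n:=\max_k\|\hat h_k-h_k\|_\infty=O_p(n^{-\gamma})$. A label $k$ can maximize $\hat h_k(x)$ only if $\max_jh_j(x)-h_k(x)\le2r_n$. For each of the at most three suboptimal labels the left-hand side is a positive constant, so the probability of this event tends to zero.
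\end{proof}

\section{The counterexample in Remark~\ref{rem:cond}}\label{sec:example}

Let $A$ and $C$ be independent and uniform on $\{0,1\}$ and $\{1/3,2/3\}$, respectively. Take $q(A)=A$ and zero costs. Given $X$, let $S_0$ and $S_1$ be independent Bernoulli variables with mean $C$, so that
\[
\theta=1,\qquad\pi_{11}=C^2,\qquad\pi_{01}=\pi_{10}=C(1-C).
\]
Given $(X,G)$, let $Y_0$ and $Y_1$ be independent Bernoulli variables with means $\cL_{z,G}(X)$, where
\[
\cL_{0,11}=\cL_{0,10}=\tfrac12,\qquad\cL_{1,11}=\tfrac12+t(1-C),\qquad\cL_{1,01}=\tfrac12-tC,\qquad t=\pm\tfrac12.
\]
Let $Z$ be a fair coin independent of everything else. Assumptions~\ref{as:ign}--\ref{as:add} hold for both values of $t$.

Linear independence holds when $A$ and $C$ vary together. Indeed, at $A=0$ the two values of $C$ turn~\eqref{eq:lin} into $b_1+2b_2=2b_1+b_2=0$, so $b_1=b_2=0$. Then $A=1$ gives $b_3=b_4=0$ in the same way.

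We have $Y=0$ when $S=0$. Given $X$, $Z=z$ and $S=1$, the revenue is Bernoulli with mean $C\cL_{z,11}+(1-C)\cL_{z,g_z}=1/2$. The observed law is therefore free of $t$, although $\cL_{1,11}$ is not. Thus (a) fails.

Finally, $\rho_{00}=\rho_{01}=1$, $\rho_{10}=0$ and $\rho_{11}=\I(t>0)$. Bayes' formula gives $\E(1-C\mid G=11)=2/5$ and $\E(C\mid G=01)=1/2$. On the event $C=1/3$,
\[
h_{01}-h_{10}=\sum_g\pi_g\,\E(\tau_g\mid G=g)
=\frac19\cdot\frac{2t}5+\frac29\cdot\frac{1-t}2-\frac29\cdot\frac12=-\frac t{15}.
\]
For $t=1/2$ we get $h_{00}=h_{01}=h_{11}<h_{10}$, so $10$ is the only optimal label on this event. For $t=-1/2$ we get $h_{01}>h_{10}$, so $10$ is not optimal. Thus (b) fails, however ties are broken.

\end{document}
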